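\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\jb}{\bar{\jmath}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
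\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Sharp Thresholds for FDR Control with Gaussian Knockoffs:\\
Where Does Moments Matching Stop?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Gao, Lv and Xu (2025) proved that Gaussian knockoffs, which match only two moments of the covariates, asymptotically control the false discovery rate (FDR) for several common statistics. We determine how far these guarantees extend over sub-Gaussian designs, in a correctly specified linear model with $n$ observations, $p$ features and $s$ strong signals. With debiased Lasso statistics, and within the range $s\log p=o(n)$, control holds for all such designs if and only if $s\log p\,\log(p/s)=o(n)$. The earlier sufficient condition required $s=o(\sqrt n/\log^7(np))$. With least squares statistics, control holds if and only if $p\log(p/s)=o(n)$. Both lower bounds come from a Gaussian scale mixture with known identity covariance, for which we compute the limit of the false discovery proportion through the whole transition. In particular, the FDR can tend to one while the Lasso itself recovers the support exactly. At sparsity of order $n/\log^2p$, the same example also breaks FDR control for the tuning-free Lasso entry-time statistic.
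\end{abstract}

\section{Introduction}\label{sec:intro}

Knockoffs \citep{BC15,CFJL18} select variables by comparing each feature of $X\in\R^p$ with a synthetic control. When the controls are exchangeable with the features, the false discovery rate (FDR) is controlled in finite samples. Exact exchangeability calls for knowledge of the law of $X$, so in practice one often uses the \emph{Gaussian knockoffs generator}
\begin{equation}\label{eq:gen}
\widehat X=\big(I_p-\diag(\bm r)\Sigma_X^{-1}\big)X+\big(2\diag(\bm r)-\diag(\bm r)\Sigma_X^{-1}\diag(\bm r)\big)^{1/2}\widetilde g .
\end{equation}
Here $\E X=0$, $\Sigma_X=\cov(X)$, and $\widetilde g$ is an independent standard Gaussian vector. The construction is exact for Gaussian $X$. Otherwise it is only guaranteed to make the first two moments of $(X,\widehat X)$ exchangeable.

\citet{FGLX25} showed that \eqref{eq:gen} nevertheless gives asymptotic FDR control for marginal correlation, ordinary least squares (OLS) and debiased Lasso statistics. Their explanation is that these statistics see the data only through second moments. That explanation involves neither dimension nor sparsity, but the theorems come with restrictions. For the debiased Lasso, the number $s$ of signals must be below $\sqrt n$. For OLS, $p$ may be proportional to $n$, but the whitened rows must have independent entries or satisfy a convex concentration inequality. We therefore ask two questions.
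\begin{itemize}
\item Up to what sparsity and dimension do two matched moments suffice for all sub-Gaussian designs?
\item How large does the FDR become beyond that point?
\end{itemize}

Table~\ref{tab:main} gives the answers. The $\sqrt n$ barrier is not real: the sparsity may grow up to $n/(\log p\,\log(p/s))$. It can grow no further, although the Lasso remains consistent for all $s=o(n/\log p)$. For OLS, sub-Gaussianity cannot replace the extra assumption on the rows, and the FDR can tend to one even when $p/n\to0$.

\begin{table}[t]
\centering
\caption{The thresholds, for $s\to\infty$ strong signals with $s=o(p)$ and target level $q$. Under the conditions of Corollary~\ref{cor:iff}, the FDR is asymptotically controlled over all sub-Gaussian designs if and only if $\theta_n\to0$. The last column is the limit of the false discovery proportion in Example~\ref{ex:mix} when $\theta_n\to\theta\in[0,\infty]$. Here $\kappa$ is the variance of the mixing variable, and the Lasso penalty is $C_\lambda\sqrt{\log p/n}$.}
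\label{tab:main}
\medskip
\begin{tabular}{lcc}
\toprule
Statistic & $\theta_n$ & Limit in Example~\ref{ex:mix}\\
\midrule
OLS & $p\log(p/s)/n$ & $\min\{1,\,qe^{\kappa\theta}\}$\\
Debiased Lasso & $s\log p\,\log(p/s)/n$ & $\min\{1,\,qe^{\kappa C_\lambda^2\theta}\}$\\
\bottomrule
\end{tabular}
\end{table}

The failure has a simple cause. Suppose that some observations have larger covariates than others. These observations have higher leverage in least squares, and they carry more of the shrinkage error of the Lasso. A null feature is large on the same observations, whereas its Gaussian knockoff is not. The estimated coefficient of the null feature therefore has a slightly larger variance than that of its knockoff. The relative excess is of order $p/n$ for OLS and $s\log p/n$ for the debiased Lasso. The knockoff threshold lies about $\sqrt{2\log(p/s)}$ standard deviations into the tail, where a relative excess $\delta$ multiplies the tail probability by about $e^{\delta\log(p/s)}$.

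To prove that no sub-Gaussian design fails earlier, we expand the debiased Lasso around the noiseless population Lasso. The shrinkage error then becomes part of a sum of independent vectors. We do not bound the remainder in every coordinate. It is enough to show that it is small outside a set much smaller than the set of discoveries.

The closest earlier work is \citet{FGLX25}, together with the coupling analysis of \citet{FGL23}. \citet{CLTZ25} also combine second-order knockoffs with the debiased Lasso, in a procedure based on $p$-values. On the negative side, \citet{RSC20} observed in simulations that second-order knockoffs can lose FDR control. \citet{BCS20} bound the FDR inflation by an empirical Kullback--Leibler divergence, with a converse that concerns a specially constructed procedure. \citet{Z26} gives failures of the knockoff threshold that are caused by dependence among null statistics. Our lower bounds concern the standard statistics in a correctly specified model, and we know of no earlier sharp threshold there. For large-scale $t$-tests, a phase transition driven by skewness was found by \citet{LS14}.

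For the debiased Lasso, \citet{JJ19} prove FDR control of a Benjamini--Hochberg-type rule over sub-Gaussian designs when $s=o(\sqrt n/\log^2p)$. The guarantees beyond $\sqrt n$ of \citet{JM18} and \citet{BZ22} are for Gaussian designs, where \eqref{eq:gen} is already exact. We borrow several ideas. The comparison with the noiseless population Lasso appears in \citet{vdG18}. Shrinkage as a source of noise is studied by \citet{SBC17}, and the effect of elliptical rows on inverse sample covariances by \citet{EK10}.

Section~\ref{sec:general} relates the false discovery proportion to the variance imbalance and introduces the example. Section~\ref{sec:stats} treats the individual statistics, and Section~\ref{sec:disc} lists what remains open. Proofs not given in the text are in the Supplementary Material.

\subsection{Notation}

Limits are taken as $n\to\infty$, and the model may change with $n$. ``With high probability'' (w.h.p.) means with probability tending to one. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{v}_{(m)}$ for the Euclidean norm of the $m$ entries of $v$ that are largest in absolute value. The standard normal tail is $\bar\Phi$. For $j\in[p]=\{1,\dots,p\}$ we put $\jb=j+p$. Constants $C$ do not depend on $n$ and may change between lines.

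\section{A general framework}\label{sec:general}

\subsection{Model setting and the knockoff filter}

We observe $n$ independent copies of $(X,Y)$, where $Y=X^\top\beta+\xi$, and a knockoff $\widehat X$ is generated independently for each observation. Let $S$ be the support of $\beta$, $s=|S|$, and $\Hn=[p]\setminus S$. Put $Z=(X^\top,\widehat X^\top)^\top$, and pad $\beta$ with $p$ zeros so that $Y=Z^\top\beta+\xi$. The data are $\bm Y\in\R^n$ and $\bm Z\in\R^{n\times2p}$, with rows $Z_i$ and columns $\bm Z_k$. The noise vector is $\bm\xi$, and $\hS=\bm Z^\top\bm Z/n$. For a constant $M\ge1$ we assume the following.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $\E Z=0$. The matrix $\Sigma=\cov(Z)$ has eigenvalues in $[1/M,M]$ and is unchanged by each swap $j\leftrightarrow\jb$.
\item\label{M2} $\norm{u^\top Z}_{\psi_2}\le M$ for all unit vectors $u$. The noise $\xi$ is independent of $Z$, with mean $0$, variance $1$ and $\norm{\xi}_{\psi_2}\le M$.
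\end{enumerate}
These conditions cover the generator \eqref{eq:gen} whenever $X$ is a sub-Gaussian vector and $\Sigma$ is well conditioned. The unit noise variance is a normalization. By \ref{M1}, the matrix $\Omega=\Sigma^{-1}$ satisfies $\Omega_{jj}=\Omega_{\jb\jb}$.

Fix $q\in(0,1)$ and an offset $c_0\in\{0,1\}$. Given knockoff statistics $W_1,\dots,W_p$, call $t>0$ \emph{admissible} if
\[
c_0+\#\{j:W_j\le-t\}\le q\,\big(\#\{j:W_j\ge t\}\vee1\big).
\]
Let $T_q$ be the smallest admissible value among the nonzero $|W_j|$, with $T_q=\infty$ if there is none. The filter selects $\widehat S=\{j:W_j\ge T_q\}$. Thus $\widehat S\supset\{j:W_j\ge t\}$ for every admissible $t$. The false discovery proportion is $\FDP=|\widehat S\cap\Hn|/(|\widehat S|\vee1)$, and $\FDR=\E\,\FDP$. As $\FDP\le1$, each statement below about the FDP implies the corresponding statement about the FDR.

\subsection{Variance imbalance and the limiting FDP}

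In this subsection $W_j=|Q_j|-|Q_{\jb}|$, where $Q\in\R^{2p}$ estimates $\sqrt n\beta$. Let $I_0=\{j,\jb:j\in\Hn\}$. For a matrix $\Gamma$ indexed by $I_0$, let $\Gamma^{(j)}$ be its block on $\{j,\jb\}$.

\begin{theorem}\label{thm:general}
Let $a=a_n\le p$ be integers tending to infinity, let $\ell=\log(ep/a)$, and let $K\ge1$ be a constant. Write $Q_k=L_k+\rho_k$ for $k\in I_0$, and assume the following.
\begin{enumerate}[label=(\arabic*)]
\item (Gaussian approximation) There are a $\sigma$-field $\cG$, a $\cG$-measurable covariance matrix $\Gamma$, and numbers $\eta=o(\ell^{-3/2})$ for which the following holds w.h.p. The eigenvalues of $\Gamma$ lie in $[1/K,K]$. For every $J=\{j,\jb,k,\bar k\}$ with $j,k\in\Hn$, the conditional law of $L_J$ given $\cG$ has a coupling with $\mathcal N(0,\Gamma_{JJ})$ under which the distance exceeds $\eta$ with probability at most $p^{-3}$.
\item (Remainder) For each $\eps>0$, $\#\{k\in I_0:|\rho_k|>\eps/\sqrt\ell\}=o_P(a)$.
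\item (Signals) For a constant $D\ge\sqrt K$, all but $o_P(a)$ indices $k\in[2p]$ satisfy $|Q_k-\sqrt n\beta_k|\le D\sqrt{\log p}$, and at least $a$ indices satisfy $\sqrt n|\beta_j|\ge4D\sqrt{\log p}$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $\max_{j\in\Hn}|\Gamma_{jj}-\Gamma_{\jb\jb}|=o_P(1/\ell)$, then $\FDP\le q+o_P(1)$.
\item Suppose that $a=s=o(p)$ and that there are random variables $\tau_0,\tau_1>0$ with
\[
\max_{j\in\Hn}\norm{\Gamma^{(j)}-\diag(\tau_1^2,\tau_0^2)}=o_P(1/\ell),\qquad
\big(\tau_1^2/\tau_0^2-1\big)\ell\overset{P}{\to}\vartheta\in[0,\infty].
\]
Then $\FDP\overset{P}{\to}\min\{1,qe^{\vartheta}\}$.
\end{enumerate}
\end{theorem}

Part (a) follows the scheme of \citet[Theorem 1]{FGLX25}, but it tolerates $o(a)$ arbitrary coordinates. Part (b) shows that the tolerance $1/\ell$ in (a) is the right one.

The proof rests on two lemmas, which are proved in Section~\ref{app:general}. For a $2\times2$ covariance matrix $A$, let $\cP_A(t)=\Prob(|G_1|-|G_2|\ge t)$ with $G\sim\mathcal N(0,A)$.

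\begin{lemma}\label{lem:tail}
Let $A$ and $A'$ have eigenvalues in $[1/K,K]$. There is $C=C(K)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $e^{-C(1+t^2)}\le\cP_A(t)\le2e^{-t^2/(2K)}$ for $t\ge0$, and for $t,t'\ge-2$,
\[
|\log\cP_A(t)-\log\cP_A(t')|\le C(1+|t|+|t'|)\,|t-t'|;
\]
\item $\cP_A(t)\le e^{Cy\norm{A-A'}}\cP_{A'}(t)+e^{-y/(2K)}$ for all $t$ and all $y\ge1$;
\item uniformly over such $A=\diag(\tau_1^2,\tau_0^2)$, as $t\to\infty$,
\[
\cP_A(t)=(1+o(1))\frac{2\tau_1^3}{\pi\tau_0t^2}\,e^{-t^2/(2\tau_1^2)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:count}
Let $N_\pm(t)=\#\{j\in\Hn:\pm W_j\ge t\}$. Let $F_+(t)=\sum_{j\in\Hn}\cP_{\Gamma^{(j)}}(t)$, and define $F_-$ in the same way with the two diagonal entries of each block exchanged. Under conditions (1) and (2),
\[
\sup_{t\ge0}\frac{|N_\pm(t)-F_\pm(t)|}{F_\pm(t)+a}=o_P(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
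Put $t_*=2D\sqrt{\log p}$. By condition (3), at least $a-o_P(a)$ signals have $W_j\ge t_*$, and only $o_P(a)$ indices have $W_j\le-t_*$. Hence $t_*$ is admissible w.h.p., and
\begin{equation}\label{eq:local}
|\widehat S|\ge(1-o_P(1))a,\qquad N_-(T_q)\le q|\widehat S|\quad\text{w.h.p.}
\end{equation}
Next apply Lemma~\ref{lem:tail}(ii), with $2K$ in place of $K$ and $y=4K(\ell+\log(1/\eps))$, where $\eps\in(0,1)$ is arbitrary. The additive terms sum to at most $\eps a$. Therefore a perturbation of all blocks $\Gamma^{(j)}$ by $o_P(1/\ell)$ changes $F_\pm(t)$ by $o_P(F_\pm(t)+a)$, uniformly in $t$.

(a) Exchanging the diagonal entries is such a perturbation. By Lemma~\ref{lem:count}, $N_+(t)\le(1+o_P(1))N_-(t)+o_P(a)$ uniformly in $t\ge0$. Take $t=T_q$ and use \eqref{eq:local}.

(b) Let $\cP_+=\cP_{\diag(\tau_1^2,\tau_0^2)}$ and $\cP_-=\cP_{\diag(\tau_0^2,\tau_1^2)}$. The perturbation bound and Lemma~\ref{lem:count} give
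\begin{equation}\label{eq:N}
N_\pm(t)=(1+o_P(1))\,p\,\cP_\pm(t)+o_P(s)\quad\text{uniformly in }t\ge0 .
\end{equation}
By Lemma~\ref{lem:tail}(iii), as $t\to\infty$,
\begin{equation}\label{eq:ratio}
\frac{\cP_+(t)}{\cP_-(t)}=(1+o(1))\frac{\tau_1^4}{\tau_0^4}\exp\Big\{\frac{t^2}{2\tau_1^2}\Big(\frac{\tau_1^2}{\tau_0^2}-1\Big)\Big\}.
\end{equation}
For fixed $x>0$, define $t_x$ by $p\,\cP_+(t_x)=xs$. Since $s/p\to0$, Lemma~\ref{lem:tail}(i) and (iii) give $t_x^2=(2+o_P(1))\tau_1^2\ell$. So $t_x\le t_*$ w.h.p., and $\cP_-(t_x)/\cP_+(t_x)\to e^{-\vartheta}$ in probability. All but $o_P(s)$ signals have $W_j\ge t_*$, so \eqref{eq:N} yields
\[
\#\{j:W_j\ge t_x\}=(1+x+o_P(1))s,\qquad \#\{j:W_j\le-t_x\}=(xe^{-\vartheta}+o_P(1))s .
\]
If $x/(1+x)<qe^\vartheta$, then $t_x$ is admissible w.h.p., and in that case
\[
\FDP\ge\frac{N_+(t_x)}{s+N_+(t_x)}=\frac{x}{1+x}+o_P(1).
\]
Taking the supremum over such $x$ proves the lower bound.

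For the upper bound we may assume $\vartheta<\infty$, so that $\tau_1/\tau_0\to1$. Then $\sup_{0\le t\le t_x}\cP_+(t)/\cP_-(t)\le e^\vartheta+o_P(1)$. This follows from \eqref{eq:ratio} for large $t$, and from Lemma~\ref{lem:tail}(i) and (ii) for bounded $t$. By \eqref{eq:N} and the monotonicity of $N_+$,
\[
N_+(t)\le(e^\vartheta+o_P(1))N_-(t)+(x+o_P(1))s\quad\text{uniformly in }t\ge0 .
\]
Now \eqref{eq:local} gives $\FDP\le qe^\vartheta+x+o_P(1)$, and $x>0$ is arbitrary.
\end{proof}

\subsection{A design on which moments matching fails}

All our lower bounds use the following design.

\begin{exmp}\label{ex:mix}
Let $V$ have a fixed law on an interval $[v_-,v_+]\subset(0,\infty)$, with $\E V=1$ and $\kappa=\var(V)>0$. Let
\[
X=\sqrt V\,g,\qquad g\sim\mathcal N(0,I_p),\qquad\xi\sim\mathcal N(0,1),
\]
where $V$, $g$ and $\xi$ are independent. Then $\Sigma_X=I_p$. With the usual choice $\bm r=(1,\dots,1)^\top$, the generator \eqref{eq:gen} returns an independent $\widehat X\sim\mathcal N(0,I_p)$.
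\end{exmp}

Conditions \ref{M1} and \ref{M2} hold with $\Sigma=I_{2p}$, and one can take $M=3$ if $v_+\le2$. All moments of $Z$ up to order three agree with those of $\mathcal N(0,I_{2p})$. The vector $X$ has a positive density, so $\Hn$ is also the set of nulls in the sense of conditional independence. The interval $[v_-,v_+]$ may be arbitrarily short.

\section{Thresholds for two-moment-based knockoff statistics}\label{sec:stats}

From now on
\[
a=\#\big\{j:|\beta_j|\ge C_*\sqrt{\log p/n}\big\},\qquad\ell=\log(ep/a),
\]
where the constant $C_*$ is sufficiently large in terms of the other fixed constants in each statement. The positive results need $a\to\infty$, as in \citet{FGLX25}. For the lower bounds we let all signals be strong:
\begin{enumerate}[label=(S)]
\item\label{S} $s\to\infty$, $s=o(p)$, and $a=s$.
\end{enumerate}

\subsection{Marginal correlation}\label{sec:mc}

The mechanism is easiest to see for $Q=\bm Z^\top\bm Y/\sqrt n$. Normalizing by $\norm{\bm Y}$ instead of $\sqrt n$ would not change $\widehat S$.

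\begin{proposition}\label{prop:mc}
In Example~\ref{ex:mix}, assume \ref{S}, $\norm\beta\le1$, $\log^2p=o(n)$, and $\norm\beta^2\log(p/s)\to\theta\in[0,\infty]$. Then $\FDP\overset{P}{\to}\min\{1,qe^{\kappa\theta}\}$.
\end{proposition}

\begin{remark}
Theorem 2 of \citet{FGLX25} assumes independent features and is not affected. Section D of their supplement (version of February 9, 2025) states an extension to dependent features. Its conditions (D1)--(D4) hold in Example~\ref{ex:mix} with $p=n$, $s=\lfloor\sqrt n\rfloor$ and $\beta_j=s^{-1/2}$ on $S$, while Proposition~\ref{prop:mc} gives $\FDR\to1$. That extension therefore needs a further assumption. Its proof uses the unconditional covariance of $(X_j,\widehat X_j)$ after conditioning on $Y$.
\end{remark}

The failure in Proposition~\ref{prop:mc} occurs because $Y$ still contains the signal. One might expect regression to remove it. The next two subsections show exactly how far it does.

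\subsection{Coefficient difference with ordinary least squares}\label{sec:ols}

Here $Q=\hS^{-1}\bm Z^\top\bm Y/\sqrt n$, defined arbitrarily if $\hS$ is singular.

\begin{theorem}\label{thm:ols}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assume \ref{M1}, \ref{M2}, $a\to\infty$ and $p\ell=o(n)$. Then $\FDP\le q+o_P(1)$.
\item In Example~\ref{ex:mix}, assume \ref{S}, $2p\le(1-c)n$ for a constant $c>0$, and $p\log(p/s)/n\to\theta\in[0,\infty]$. Then $\FDP\overset{P}{\to}\min\{1,qe^{\kappa\theta}\}$.
\end{enumerate}
\end{theorem}

For instance, if $n=4p$ and $s=\lfloor\sqrt p\rfloor$, then $\FDR\to1$ for every $q$ and every $\kappa>0$. Thus Theorem 3 of \citet{FGLX25} becomes false if the independence or convex concentration in their condition (O2) is replaced by sub-Gaussianity of the rows.

\subsection{Coefficient difference with the debiased Lasso}\label{sec:dl}

Let $\hb(\lambda)$ minimize $\norm{\bm Y-\bm Zb}^2/(2n)+\lambda\norm b_1$ over $b\in\R^{2p}$. For a constant $C_\lambda$, let $\lambda=C_\lambda\sqrt{\log p/n}$ and $\hb=\hb(\lambda)$. The debiased Lasso \citep{ZZ14,vdGBRD14} gives
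\[
Q=\sqrt n\,\hb+\Theta\bm Z^\top(\bm Y-\bm Z\hb)/\sqrt n ,
\]
where the matrix $\Theta$ may depend on the data. We use two conditions.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $s\log p=o(n)$ and $\log^5p=o(n)$.
\item\label{L2} $\max_k\norm{\Theta_{k,\cdot}-\Omega_{k,\cdot}}_1=o_P(1/\log p)$.
\end{enumerate}
The generator \eqref{eq:gen} already presumes that $\Sigma$ is known, so $\Theta=\Omega$ is available, with no sparsity assumption on $\Omega$. \citet{FGLX25} obtain $\Theta$ from the nodewise Lasso. If the rows of $\Omega$ have at most $b_n$ nonzero entries, its usual $\ell_1$ error is $O_P(b_n\sqrt{\log p/n})$ \citep{vdGBRD14}, which meets \ref{L2} when $b_n^2\log^3p=o(n)$. In Example~\ref{ex:mix} this can be seen directly. With nodewise penalties equal to a large multiple of $\sqrt{\log p/n}$, all nodewise coefficients vanish w.h.p., and $\Theta=\diag(1/\hS_{kk})$.

\begin{theorem}\label{thm:dl}
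Assume \ref{L1} and \ref{L2}.
\begin{enumerate}[label=(\alph*)]
\item Assume \ref{M1}, \ref{M2} and $a\to\infty$, and let $C_\lambda$ be sufficiently large in terms of $M$. If
\begin{equation}\label{eq:rate}
s\,\ell\,\big(\log p+s/a\big)=o(n),
\end{equation}
then $\FDP\le q+o_P(1)$.
\item In Example~\ref{ex:mix}, assume \ref{S}, $C_\lambda\ge2$, and $s\log p\,\log(p/s)/n\to\theta\in[0,\infty]$. Then $\sgn(\hb)=\sgn(\beta)$ w.h.p., and
\[
\FDP\overset{P}{\to}\min\{1,\,qe^{\kappa C_\lambda^2\theta}\}.
\]
\end{enumerate}
\end{theorem}

Theorem 4 of \citet{FGLX25} requires $b_ns\log^7(np)=o(\sqrt n)$. This implies \ref{L1}, \eqref{eq:rate} and $b_n^2\log^3p=o(n)$. If at least a fraction $1/\log p$ of the signals are strong, then \eqref{eq:rate} holds for all $s=o(n/\log^2p)$. On the other side, take $p=n^2$ and $s=\lfloor n/\log^{3/2}n\rfloor$ in part (b). The Lasso then makes no selection error w.h.p., while almost all discoveries of the knockoff filter are false.

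\begin{corollary}\label{cor:iff}
Fix $M\ge3$, and let $s\to\infty$ with $s=o(p)$. Let $\FDR_n^*$ be the supremum of the FDR over all models that use the generator \eqref{eq:gen}, satisfy \ref{M1} and \ref{M2}, and have $|S|=a=s$.
\begin{enumerate}[label=(\roman*)]
\item For OLS with $2p\le(1-c)n$, $\limsup\FDR_n^*\le q$ if and only if $p\log(p/s)/n\to0$.
\item For the debiased Lasso under \ref{L1}, with $\Theta=\Omega$ and $C_\lambda$ sufficiently large, $\limsup\FDR_n^*\le q$ if and only if $s\log p\,\log(p/s)/n\to0$.
\end{enumerate}
In both cases $\FDR_n^*\to1$ if the ratio tends to infinity.
\end{corollary}

\begin{proof}
For sufficiency, apply part (a) of Theorem~\ref{thm:ols} or~\ref{thm:dl} to a sequence of models that nearly attain the supremum. For the other claims, apply part (b) along a subsequence on which the ratio has a limit in $(0,\infty]$.
\end{proof}

\subsection{Statistics based on the Lasso path}\label{sec:path}

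The failure at $s\asymp n/\log^2p$ is not caused by debiasing, nor by a conservative penalty. Let $\Lambda_k=\sup\{t>0:\hb_k(t/\sqrt n)\ne0\}$, with $\sup\emptyset=0$. The entry-time statistic of \citet{BC15} and the coefficient difference of \citet{CFJL18} are
\[
W_j^{\mathrm{ent}}=(\Lambda_j\vee\Lambda_{\jb})\sgn(\Lambda_j-\Lambda_{\jb}),\qquad
W_j^{\mathrm{cd}}=|\hb_j(\lambda)|-|\hb_{\jb}(\lambda)| .
\]
Both depend on the data only through $\bm Z^\top\bm Z$ and $\bm Z^\top\bm Y$, and the first has no tuning parameter.

\begin{theorem}\label{thm:path}
In Example~\ref{ex:mix}, let $|\beta_j|=1$ for $j\in S$. Assume that $\log^5p=o(n)$, that $s\le p^{1-c}$ for a constant $c>0$, and that $s\log^2(p/s)/n\to\theta\in(0,\infty)$. Put $q_\theta=\min\{1,qe^{2\kappa\theta}\}$.
\begin{enumerate}[label=(\alph*)]
\item With $W^{\mathrm{ent}}$, $\FDP\ge q_\theta-o_P(1)$.
\item For each $q'\in(0,q_\theta)$ there are deterministic penalties $\lambda=(1+o(1))\sqrt{2\log(p/s)/n}$ such that, with $W^{\mathrm{cd}}$, $\FDP\overset{P}{\to}q'$.
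\end{enumerate}
\end{theorem}

\section{Discussions}\label{sec:disc}

Matching two moments equalizes the variances of a null coefficient and of its knockoff only to first order. FDR control needs them to agree to within $o(1/\log(p/s))$. For least squares and the debiased Lasso, we have found the exact range in which this holds for all sub-Gaussian designs with strong signals, and the limiting FDP of a scale mixture outside that range.

Two questions remain open. First, the term $s/a$ in \eqref{eq:rate} matters only when almost all signals are weak, and we have not shown that it is optimal there. Second, Theorem~\ref{thm:path} is a lower bound only. We do not prove a matching guarantee for the two path statistics, and part (b) makes no claim about a cross-validated penalty.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

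Section~\ref{app:general} proves the lemmas of Section~\ref{sec:general} and records two standard tools. Sections~\ref{app:mc}--\ref{app:path} treat the four subsections of Section~\ref{sec:stats} in turn. Throughout, $\bm E=\hS-\Sigma$. In Example~\ref{ex:mix}, $V_i$ is the mixing variable of row $i$ and $\bm V=\diag(V_1,\dots,V_n)$.

\section{Proofs for Section~\ref{sec:general} (general framework)}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:tail}}

(i) The upper bound follows from $\cP_A(t)\le\Prob(|G_1|\ge t)$. For the lower bound, integrate the density over $[t+1,t+2]\times[0,1]$. For $t\ge0$ we have
\[
\cP_A(t)=2\,\Prob(G_1-G_2\ge t,\ G_1+G_2\ge t).
\]
By Pr\'ekopa's theorem, $f=-\log\cP_A$ is convex on $[0,\infty)$. It is also nonnegative and increasing, so $0\le f'(t)\le f(2t+1)/(t+1)\le C(1+t)$. On $[-2,0]$ the derivative is bounded, because $\cP_A(t)\ge\cP_A(0)\ge e^{-C}$ and $|G_1|-|G_2|$ has a bounded density.

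(ii) On the disc $\{\norm x^2\le y\}$, the logarithms of the two Gaussian densities differ by at most $Cy\norm{A-A'}$. The complement has probability at most $\Prob(K\chi_2^2>y)=e^{-y/(2K)}$.

(iii) With $\phi$ the standard normal density,
\[
\cP_A(t)=\frac4{\tau_0}\int_0^\infty\bar\Phi\Big(\frac{t+y}{\tau_1}\Big)\phi\Big(\frac y{\tau_0}\Big)dy .
\]
Substitute $y=v/t$, use $\bar\Phi(z)\sim\phi(z)/z$, and apply dominated convergence with $\int_0^\infty e^{-v/\tau_1^2}dv=\tau_1^2$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

We first prove a variance inequality of a classical type; compare \citet{A94}. Let $G\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has eigenvalues in $[1/K,K]$, and let $f_j$ be bounded functions of disjoint blocks of $G$. Then
\begin{equation}\label{eq:var}
\var\Big(\sum_jf_j\Big)\le K^2\sum_j\var(f_j).
\end{equation}
To see this, write $G=\Gamma^{1/2}g$ with $g$ standard Gaussian. Let $\Pi_j$ project onto the span of the columns of $\Gamma^{1/2}$ in block $j$. The diagonal blocks of $\Gamma$ have inverses of norm at most $K$, so $\sum_j\Pi_j\preceq K\Gamma\preceq K^2I$. For $m\ge1$, the $m$th Hermite coefficient of $f_j$, as a function of $g$, is a tensor $c_j$ in the range of $\Pi_j^{\otimes m}$. Moreover $\sum_j\Pi_j^{\otimes m}\preceq\sum_j\Pi_j\otimes I^{\otimes(m-1)}\preceq K^2I$. So $c=\sum_jc_j$ satisfies
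\[
\norm c^2=\sum_j\langle\Pi_j^{\otimes m}c,c_j\rangle\le K\norm c\Big(\sum_j\norm{c_j}^2\Big)^{1/2}.
\]
Hence $\norm c^2\le K^2\sum_j\norm{c_j}^2$, and summing over $m$ gives \eqref{eq:var}.

The rest is a grid argument, as in \citet{FGL23}. We treat the sign $+$ and drop it from the notation. We may assume that $\Hn$ is nonempty. Let $N^L(t)=\#\{j\in\Hn:|L_j|-|L_{\jb}|\ge t\}$. Fix $\eps\in(0,1)$ and put $t_\eps=\{2K(\ell+\log(1/\eps))\}^{1/2}$, so that $F(t_\eps)\le\eps a$.

Work conditionally on $\cG$, on the event in condition (1). The couplings and \eqref{eq:var} give
\[
\E N^L(t)\ge F(t+2\eta)-1,\qquad \E N^L(t)^2\le F(t-2\eta)^2+K^2F(t-2\eta)+1 .
\]
For $t\in[-1,t_\eps]$, Lemma~\ref{lem:tail}(i) gives $F(t\pm2\eta)=F(t)(1+O_\eps(\eta\sqrt\ell))$. Hence
\[
\E\big(N^L(t)-F(t)\big)^2\le C_\eps\big(\eta\sqrt\ell\,F(t)^2+F(t)+1\big).
\]
The function $F$ is continuous and strictly decreasing. Form a grid from the point $-1$ and all $t>-1$ for which $F(t)=(1+\eps)^i\eps a$ with an integer $i\ge0$. The grid has $O_\eps(\ell)$ points, all in $[-1,t_\eps]$. By Chebyshev's inequality, the probability that $|N^L-F|>\eps(F+a)$ at some grid point is at most
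\[
C_\eps\sum_{t\text{ in the grid}}\Big(\eta\sqrt\ell+\frac1{F(t)+a}\Big)\le C_\eps\Big(\eta\ell^{3/2}+\frac1a\Big)\to0 .
\]
By monotonicity, $|N^L(t)-F(t)|\le4\eps(F(t)+a)$ for all $t\ge-1$, w.h.p.

By condition (2), there are numbers $u=o(\ell^{-1/2})$ such that $|\rho_j|+|\rho_{\jb}|\le u$ for all but $o_P(a)$ nulls. So, uniformly in $t$,
\[
N^L(t+u)-o_P(a)\le N(t)\le N^L(t-u)+o_P(a).
\]
On $[0,t_\eps]$ we have $F(t\pm u)=(1+o(1))F(t)$. For $t>t_\eps$ we have $F(t)\le\eps a$ and $N(t)\le N(t_\eps)$. Thus $|N-F|\le10\eps(F+a)$ on $[0,\infty)$ w.h.p., and $\eps$ is arbitrary. \qed

\subsection{Two standard tools}

Assume \ref{M1} and \ref{M2}. Let $\mathcal U_1,\mathcal U_2\subset\R^{2p}$ be fixed subspaces of dimension at most $d$, and let $y\ge1$ with $d+y\le n$. Bernstein's inequality and a net argument \citep[Sections 2.8 and 4.4]{V18} show that, with probability at least $1-2e^{-y}$,
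\begin{equation}\label{eq:bern}
|u^\top\bm Ev|\le C\sqrt{(d+y)/n}\,\norm u\norm v\qquad\text{for all }u\in\mathcal U_1,\ v\in\mathcal U_2 .
\end{equation}

As in \citet{FGLX25}, Gaussian approximation comes from Theorem 4.1 of \citet{FK23}. We use it in the following form. Let $L=n^{-1/2}\sum_{i\le n}\zeta_i$, where the $\zeta_i$ are independent centered vectors of dimension at most four, $\norm{\zeta_i}_{\psi_1}\le b$, and $\cov(L)=I$. Then for $\nu\ge2$, the $\nu$-Wasserstein distance between $L$ and $\mathcal N(0,I)$ is at most $Cb^2(\nu/\sqrt n+\nu^{5/2}/n)$. Whitening, taking $\nu=3\log p$, and applying Markov's inequality gives the next lemma.

\begin{lemma}\label{lem:FK}
Let $L$ be as above, except that $\cov(L)$ only has its eigenvalues in $[1/K,K]$. If $\log^3p\le n$, then $L$ has a coupling with $\mathcal N(0,\cov(L))$ under which the distance exceeds $C(K)b^2\log p/\sqrt n$ with probability at most $p^{-3}$.
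\end{lemma}

\section{Proofs for Section~\ref{sec:mc} (marginal correlation)}\label{app:mc}

We prove Proposition~\ref{prop:mc}. Let $\cG=\sigma(\bm V,\bm Z_S,\bm\xi)$ and $S^c=[2p]\setminus S$. Given $\cG$, the columns $\bm Z_k$ with $k\in S^c$ are independent, and
\begin{equation}\label{eq:cols}
\bm Z_k\sim\mathcal N(0,\bm V)\quad\text{for }k\in\Hn,\qquad \bm Z_k\sim\mathcal N(0,I_n)\quad\text{for }k>p .
\end{equation}
The vector $\bm Y$ is $\cG$-measurable. So conditions (1) and (2) of Theorem~\ref{thm:general} hold with $\eta=0$, $\rho=0$, and a diagonal $\Gamma$ with entries
\[
\tau_1^2=\frac{\bm Y^\top\bm V\bm Y}n=1+(1+\kappa)\norm\beta^2+O_P(n^{-1/2}),\qquad
\tau_0^2=\frac{\norm{\bm Y}^2}n=1+\norm\beta^2+O_P(n^{-1/2}).
\]
Condition (3) follows from $\E(ZY)=\beta$ and Bernstein's inequality. Finally,
\[
\Big(\frac{\tau_1^2}{\tau_0^2}-1\Big)\ell=\frac{\kappa\norm\beta^2\ell}{1+\norm\beta^2}+o_P(1)\to\kappa\theta,
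\]
because $\norm\beta\to0$ when $\theta<\infty$. Theorem~\ref{thm:general}(b) applies. \qed

\section{Proofs for Section~\ref{sec:ols} (ordinary least squares)}\label{app:ols}

Let $\hO=\hS^{-1}$ and $\hO_{-i}=(\hS-Z_iZ_i^\top/n)^{-1}$. Then
\[
L:=Q-\sqrt n\beta=n^{-1/2}\sum_{i\le n}\hO Z_i\xi_i .
\]
We apply Theorem~\ref{thm:general} with $\cG=\sigma(\bm Z)$, $\rho=0$ and $\Gamma=\hO_{I_0I_0}$. Once the eigenvalues of $\hS$ are known to lie in $[1/K,K]$ w.h.p., condition (3) follows from Hoeffding's inequality conditionally on $\bm Z$.

\subsection{Proof of Theorem~\ref{thm:ols}(a)}

Since $p=o(n)$, \eqref{eq:bern} gives $\norm{\bm E}=O_P(\sqrt{p/n})$. Applied to each set of $n-1$ rows, with $y$ a small multiple of $n$, it also gives $\max_i\norm{\hO_{-i}}\le2M$ w.h.p. By the Sherman--Morrison formula,
\[
\hO Z_i=\frac{\hO_{-i}Z_i}{1+Z_i^\top\hO_{-i}Z_i/n}.
\]
As $\hO_{-i}$ is independent of $Z_i$, we get $\max_i\norm{\hO Z_i}_\infty\le C\sqrt{\log n}$ w.h.p. Lemma~\ref{lem:FK}, applied conditionally on $\bm Z$, now gives condition (1) with $\eta=C\log^2n/\sqrt n$.

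Finally, $\hO=\Omega-\Omega\bm E\Omega+\Omega\bm E\hO\bm E\Omega$. By \eqref{eq:bern} and a union bound,
\[
\max_k|\hO_{kk}-\Omega_{kk}|=O_P\big(\sqrt{\log p/n}+p/n\big)=o_P(1/\ell).
\]
Since $\Omega_{jj}=\Omega_{\jb\jb}$, Theorem~\ref{thm:general}(a) applies. \qed

\subsection{Proof of Theorem~\ref{thm:ols}(b)}

Put $\gamma=p/n$ and $\omega=\sqrt{\log n/n}$, and note that $\omega\ell\to0$.

\paragraph{Eigenvalues.}
By \eqref{eq:bern}, $\norm{\bm Z}\le C_0\sqrt n$ w.h.p. Let $\bm Z^{(-i)}$ be $\bm Z$ without row $i$. For a fixed unit vector $u$, the entries of $\bm Z^{(-i)}u$ are independent, with densities bounded by $(2\pi v_-)^{-1/2}$. Hence $\Prob(\norm{\bm Z^{(-i)}u}\le2\eps\sqrt n)\le(C\eps)^{n-1}$. The unit sphere has an $(\eps/C_0)$-net with at most $(C/\eps)^{(1-c)n}$ points. For a small constant $\eps$, a union bound over $i$ and over the net gives $\max_i\norm{\hO_{-i}}\le\eps^{-2}$ w.h.p. The same bound then holds for $\hO$. The noise is Gaussian, so condition (1) holds with $\eta=0$.

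\paragraph{The two variances.}
Let $\bm P$ project onto the orthogonal complement of the column space of $\bm Z$. Define
\[
\tau_1^{-2}=\tr(\bm V\bm P)/n,\qquad\tau_0^{-2}=\tr(\bm P)/n=1-2\gamma .
\]
Both numbers lie in $[cv_-,v_+]$. For $J=\{j,\jb\}$, let $\bm P_J$ be the corresponding projection for the other $2p-2$ columns. Then $(\hO_{JJ})^{-1}=\bm Z_J^\top\bm P_J\bm Z_J/n$, and $\bm P_J-\bm P$ is a projection of rank two. Given $\bm V$ and the other columns, $\bm Z_j$ and $\bm Z_{\jb}$ are independent, with laws $\mathcal N(0,\bm V)$ and $\mathcal N(0,I_n)$. The Hanson--Wright inequality and a union bound yield
\begin{equation}\label{eq:blocks}
\max_{j\in[p]}\norm{\hO_{JJ}-\diag(\tau_1^2,\tau_0^2)}=O_P(\omega).
\end{equation}

\paragraph{The imbalance.}
We have $\bm P_{ii}=(1+Z_i^\top\hO_{-i}Z_i/n)^{-1}$. Given $\bm V$ and the other rows, $Z_i\sim\mathcal N(0,\diag(V_iI_p,I_p))$. Also, $\hO_{-i}-\hO$ has rank one and bounded norm. The Hanson--Wright inequality and \eqref{eq:blocks} therefore give, uniformly in $i$,
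\[
\bm P_{ii}=f(V_i)+O_P(\omega),\qquad f(v)=\frac1{1+\gamma(v\tau_1^2+\tau_0^2)} .
\]
Note that $n^{-1}\sum_i(1-V_i)=O_P(n^{-1/2})$ and $f(v)-f(1)=\gamma\tau_1^2(1-v)f(v)f(1)$. Hence
\[
\frac{\tau_1^2}{\tau_0^2}-1=\frac{\tau_1^2}n\sum_{i\le n}(1-V_i)\bm P_{ii}
=\gamma\,\tau_1^4f(1)\,\frac1n\sum_{i\le n}(V_i-1)^2f(V_i)+O_P(\omega).
\]
The factor multiplying $\gamma$ is bounded below by a positive constant w.h.p. So if $\theta=\infty$, then $(\tau_1^2/\tau_0^2-1)\ell\to\infty$. If $\theta<\infty$, then $\gamma\to0$, $\tau_1\to1$, and $f\to1$ uniformly on $[v_-,v_+]$. The factor then tends to $\kappa$, and $(\tau_1^2/\tau_0^2-1)\ell\to\kappa\theta$. Theorem~\ref{thm:general}(b) applies in both cases. \qed

\section{Proofs for Section~\ref{sec:dl} (debiased Lasso)}\label{app:dl}

The Karush--Kuhn--Tucker (KKT) conditions give $\norm{\bm Z^\top(\bm Y-\bm Z\hb)}_\infty\le n\lambda$. By \ref{L2}, replacing $\Theta$ with $\Omega$ therefore changes $Q$ by $o_P(1/\sqrt{\log p})$ in sup norm; this observation is used in \citet{JM18}. Such a change preserves conditions (2) and (3) of Theorem~\ref{thm:general}, so we take $\Theta=\Omega$.

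\subsection{Proof of Theorem~\ref{thm:dl}(a)}

\paragraph{The population Lasso.}
Let $\beta^0$ minimize $\frac12(b-\beta)^\top\Sigma(b-\beta)+\lambda\norm b_1$, and put $h=\beta-\beta^0$. Then $\Sigma h=\lambda\zeta$ for a subgradient $\zeta$ of $\norm\cdot_1$ at $\beta^0$. Hence
\[
h^\top\Sigma h=\lambda\zeta^\top(\beta-\beta^0)\le\lambda\big(\norm\beta_1-\norm{\beta^0}_1\big)\le\lambda\sqrt s\,\norm h .
\]
It follows that $\norm h\le M\lambda\sqrt s=o(1)$ and $\lambda^2\norm\zeta^2\le Mh^\top\Sigma h\le M^2\lambda^2s$. So the deterministic set $A=\{k:|\zeta_k|\ge1/2\}$ has at most $4M^2s$ elements. It contains the support of $\beta^0$.

Put $\Delta=\hb-\beta^0$ and
\[
u=\frac1n\sum_{i\le n}\big\{Z_i(\xi_i+Z_i^\top h)-\Sigma h\big\}.
\]
The summands are independent and centered, and their projections on unit vectors have bounded $\psi_1$ norm. For a subgradient $\widehat\zeta$ at $\hb$, the KKT conditions read
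\begin{equation}\label{eq:kkt}
\lambda\widehat\zeta=\bm Z^\top(\bm Y-\bm Z\hb)/n=u+\lambda\zeta-\hS\Delta .
\end{equation}
Since $\lambda\Omega\zeta=h$ and $\hb-\beta=\Delta-h$, we obtain the exact decomposition
\begin{equation}\label{eq:decomp}
Q-\sqrt n\beta=L+\rho,\qquad L=\sqrt n\,\Omega u,\qquad\rho=-\sqrt n\,\Omega\bm E\Delta .
\end{equation}

\paragraph{The linear term.}
The noise is centered and independent of $Z$, so $\cov(L)=\Omega+\Omega\cov(ZZ^\top h)\Omega$. By \ref{M2} and \eqref{eq:rate}, the second term has norm at most
\[
C\norm h^2\le Cs\log p/n=o(1/\ell).
\]
Let $\cG$ be trivial and $\Gamma=\cov(L)_{I_0I_0}$. Then $\max_j|\Gamma_{jj}-\Gamma_{\jb\jb}|=o(1/\ell)$. Lemma~\ref{lem:FK} gives condition (1) with $\eta=C\log p/\sqrt n$, which is $o(\ell^{-3/2})$ by \ref{L1}. Bernstein's inequality gives $\norm L_\infty\le C(M)\sqrt{\log p}$ w.h.p. Conditions (2) and (3) will thus both follow from
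\begin{equation}\label{eq:goal}
\norm\rho_{(a)}^2=o_P(a/\ell),
\end{equation}
because $\min\big\{a,\#\{k:|\rho_k|>\eps/\sqrt\ell\}\big\}\le\ell\norm\rho_{(a)}^2/\eps^2$.

\paragraph{The remainder.}
If $C_\lambda\ge1$ is large enough, then $\norm u_\infty\le\lambda/4$ w.h.p. Also $\E\norm{u_A}^2\le Cs/n$. Fix $B\ge1$ and work on the event that $\norm u_\infty\le\lambda/4$ and $\norm{u_A}\le B\sqrt{s/n}$. Its probability is at least $1-C/B^2-o(1)$.

Each product $(\widehat\zeta_k-\zeta_k)\Delta_k$ is nonnegative, and it is at least $|\Delta_k|/2$ for $k\notin A$. Taking the inner product of \eqref{eq:kkt} with $\Delta$ therefore gives
\begin{equation}\label{eq:basic}
\Delta^\top\hS\Delta+\frac\lambda4\norm{\Delta_{A^c}}_1\le B\sqrt{s/n}\,\norm\Delta .
\end{equation}
In particular $\norm{\Delta_{A^c}}_1\le\sqrt m\norm\Delta$, where $m=\lceil16B^2s/\log p\rceil$.

Let $\mathcal U$ be the set of vectors supported on $A\cup J$ for some $J$ with $|J|\le m$. Split $A^c$ into consecutive blocks of $m$ indices, in decreasing order of $|\Delta_k|$. The Euclidean norms of $\Delta$ on the blocks after the first sum to at most $\norm{\Delta_{A^c}}_1/\sqrt m\le\norm\Delta$. So $\Delta$ is a sum of elements of $\mathcal U$ whose norms add up to at most $2\norm\Delta$.

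The set $\mathcal U$ is a union of at most $(2p)^m\le e^{C_B(s+\log p)}$ subspaces of dimension at most $C_Bs$. There are at most $e^{2a\ell}$ supports of size $a$, and $\log p\le a\ell=o(n)$. By \eqref{eq:bern} and a union bound, w.h.p.,
\[
|v^\top\bm Ev'|\le C_B\sqrt{\frac{s+\log p}n},\qquad
|w^\top\Omega\bm Ev|\le C_B\sqrt{\frac{s+a\ell}n}
\]
for all unit vectors $v,v'\in\mathcal U$ and all unit vectors $w$ with at most $a$ nonzero entries.

The first bound gives $\Delta^\top\hS\Delta\ge\norm\Delta^2/(2M)$ for large $n$. Then \eqref{eq:basic} yields $\norm\Delta\le2MB\sqrt{s/n}$, with no logarithmic factor. The second bound now gives
\[
\frac\ell a\,\norm\rho_{(a)}^2\le C_B\,\frac\ell a\cdot\frac{(s+a\ell)s}n=C_B\,\frac{s\ell(s/a+\ell)}n ,
\]
which tends to zero by \eqref{eq:rate}. As $B$ is arbitrary, \eqref{eq:goal} follows, and Theorem~\ref{thm:general}(a) applies. \qed

\subsection{Proof of Theorem~\ref{thm:dl}(b)}\label{app:dlb}

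We use the primal--dual witness construction of \citet{W09}. The design has a density, so the Lasso solution is almost surely unique for all penalties, and its path is continuous and piecewise linear \citep{T13}.

Let $\cG=\sigma(\bm V,\bm Z_S,\bm\xi)$ and $\varsigma=\sgn(\beta_S)$. Let $\bm P$ now project onto the orthogonal complement of the columns of $\bm Z_S$. For the penalty $t/\sqrt n$, the candidate solution on $S$ and its residual are
\begin{equation}\label{eq:oracle}
\widetilde\beta_S(t)=\beta_S+\hS_{SS}^{-1}\Big(\frac{\bm Z_S^\top\bm\xi}n-\frac{t\varsigma}{\sqrt n}\Big),\qquad
R(t)=\bm P\bm\xi+tw,\qquad w=\frac{\bm Z_S\hS_{SS}^{-1}\varsigma}{\sqrt n}.
\end{equation}
They satisfy $\bm Z_S^\top R(t)/\sqrt n=t\varsigma$. For $k\in S^c$ put $U_k(t)=\bm Z_k^\top R(t)/\sqrt n$. By \eqref{eq:cols}, given $\cG$ these are independent centered Gaussian variables. Their variance is $\tau_1^2(t)=R(t)^\top\bm VR(t)/n$ for $k\in\Hn$, and $\tau_0^2(t)=\norm{R(t)}^2/n$ for $k>p$.

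\begin{lemma}\label{lem:oracle}
In Example~\ref{ex:mix}, let $1\le s=o(n)$ and let $t\to\infty$ be deterministic. Then $\norm w^2=(1+o_P(1))s$, and
\begin{align*}
\tau_0^2(t)&=1+(1+o_P(1))\,st^2/n+O_P(n^{-1/2}),\\
\tau_1^2(t)&=1+(1+\kappa+o_P(1))\,st^2/n+O_P(n^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:bern}, $\norm{\hS_{SS}-I}=O_P(\sqrt{s/n})$. Hence $\norm{w-\bm Z_S\varsigma/\sqrt n}=o_P(\sqrt s)$. The entries of $\bm Z_S\varsigma$ are $\sqrt{sV_i}\,N_i$, where the $N_i$ are i.i.d.\ standard normal and independent of $\bm V$. The law of large numbers gives $\norm w^2/s\to\E V=1$ and $w^\top\bm Vw/s\to\E V^2=1+\kappa$.

Let $\bm B$ be $I_n$ or $\bm V$. Conditioning on $(\bm V,\bm Z_S)$, we find
\[
\bm\xi^\top\bm P\bm B\bm P\bm\xi/n=\tr(\bm B\bm P)/n+O_P(n^{-1/2})=1+O_P(n^{-1/2}+s/n)
\]
and $t\,w^\top\bm B\bm P\bm\xi/n=O_P(t\sqrt s/n)$. Both $s/n$ and $t\sqrt s/n$ are $o(st^2/n)$. Expanding $R(t)^\top\bm BR(t)$ completes the proof.
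\end{proof}

Now let $t=C_\lambda\sqrt{\log p}$. By \ref{L1} and Lemma~\ref{lem:oracle}, both variances tend to one. So $\max_{k\in S^c}|U_k(t)|\le\sqrt{3\log p}<t$ w.h.p.

We next check the signs on $S$. Conditionally on $\bm Z_S$, a Gaussian union bound gives $\norm{\hS_{SS}^{-1}\bm Z_S^\top\bm\xi/\sqrt n}_\infty\le2\sqrt{\log p}$ w.h.p. The vector $y=\hS_{SS}^{-1}\varsigma-\varsigma$ has norm $O_P(s/\sqrt n)$. Its law is invariant under the orthogonal maps that fix $\varsigma$, because the rows of $\bm Z_S$ are spherically symmetric. The component of $y$ along $\varsigma$ has sup norm at most $\norm y/\sqrt s$. The other component has a uniformly distributed direction in $\varsigma^\perp$, so its sup norm is $O_P(\norm y\sqrt{\log s/s})$. Thus $\norm y_\infty=O_P(\sqrt{s\log s/n})=o_P(1)$, and
\[
\sqrt n\,\norm{\widetilde\beta_S(t)-\beta_S}_\infty\le2(1+C_\lambda)\sqrt{\log p}\quad\text{w.h.p.}
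\]
If $C_*\ge12(1+C_\lambda)$, then $\widetilde\beta_S(t)$ has the signs $\varsigma$. The KKT conditions then show that $\hb=(\widetilde\beta_S(t),0)$, which proves sign recovery.

On this event, $Q_k=U_k(t)$ for $k\in S^c$, and $Q_S=\sqrt n\widetilde\beta_S(t)+t\varsigma$. So the three conditions of Theorem~\ref{thm:general} hold with $L_k=U_k(t)$, $\eta=0$, $K=2$ and $D=3(1+C_\lambda)$. By Lemma~\ref{lem:oracle},
\[
\Big(\frac{\tau_1^2(t)}{\tau_0^2(t)}-1\Big)\ell=(\kappa+o_P(1))\,C_\lambda^2\,\frac{s\ell\log p}n+o_P(1)\to\kappa C_\lambda^2\theta .
\]
Theorem~\ref{thm:general}(b) completes the proof. \qed

\section{Proofs for Section~\ref{sec:path} (Lasso path)}\label{app:path}

We prove Theorem~\ref{thm:path}, keeping the notation of Section~\ref{app:dlb}. Let $\ell=\log(ep/s)$. The assumptions give $\ell\asymp\log p$, $s\asymp n/\ell^2$, $s\to\infty$ and $\log n=O(\log p)$. Call $k$ \emph{active at $t$} if $\hb_k(t/\sqrt n)\ne0$. Put $\vartheta=2\kappa\theta$, and fix $x>0$ with $x/(1+x)<qe^\vartheta$.

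\paragraph{Exceedance counts.}
Let $\bar\tau^2=1+2(1+\kappa)\theta/\ell$, and define $t_0$ by $2p\,\bar\Phi(t_0/\bar\tau)=xs$. Then $t_0^2=(2+o(1))\ell$. Lemma~\ref{lem:oracle} gives
\[
\tau_1^2(t_0)=\bar\tau^2+o_P(1/\ell),\qquad\tau_0^2(t_0)=\bar\tau^2-\vartheta/\ell+o_P(1/\ell).
\]
For $k\in S^c$ let $e_k=|U_k(t_0)|-t_0$. Mills' ratio and conditional independence give, for each fixed $y\in\R$,
\begin{equation}\label{eq:exceed}
\begin{aligned}
\#\{k\in\Hn:e_k>y/t_0\}&=(xe^{-y}+o_P(1))s,\\
\#\{k>p:e_k>y/t_0\}&=(xe^{-\vartheta-y}+o_P(1))s .
\end{aligned}
\end{equation}
The number of $j\in\Hn$ with $e_j\wedge e_{\jb}>-1/t_0$ is $O_P(s^2/p)=o_P(s)$.

We also use $\bar\Phi(v+v')\le\bar\Phi(v)e^{-vv'}$ for $v,v'\ge0$. It shows that, w.h.p., $\Prob(e_k>z\mid\cG)\le C(s/p)e^{-t_0z/2}$ for all $k$ and all $z\ge0$. So for each fixed $z\ge0$,
\begin{equation}\label{eq:over}
\#\{k:e_k>z\}=O_P(se^{-t_0z/2}),\qquad\sum_k(e_k-z)_+^2=O_P(se^{-t_0z/2}/\ell).
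\end{equation}
Finally, $U_k(t)$ is affine in $t$, with slope $\bm Z_k^\top w/\sqrt n$. The largest slope in absolute value is $O_P(\sqrt{s\log p/n})$, which is at most $1/2$ w.h.p. Hence
\begin{equation}\label{eq:mono}
|U_k(t)|-t\le e_k-(t-t_0)/2\qquad\text{for all }t\ge t_0\text{ and }k\in S^c .
\end{equation}

\paragraph{Large penalties.}
Let $t_1=C_1\sqrt{\log p}$ for a large constant $C_1\ge2$. We claim that, w.h.p., no $k\in S^c$ is active at any $t\ge t_1$.

Let $R^\circ(t)$ be the residual of the Lasso restricted to $S$. It is $\cG$-measurable. By duality, $R^\circ(t)/t$ is the projection of $\bm Y/t$ onto the convex set $\{v:\norm{\bm Z_S^\top v}_\infty\le\sqrt n\}$. So the curve $\{R^\circ(t)/t:t\ge t_1\}$ has length at most $\norm{\bm Y}/t_1$, which is at most $n$ w.h.p. The residual $R^\circ(t)$ has the form \eqref{eq:oracle}, with $\varsigma$ replaced by a vector in $[-1,1]^s$. Hence, w.h.p., every point $v$ of the curve satisfies
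\[
\norm v^2/n\le2/t_1^2+2s/n\le3/t_1^2 .
\]
Take a $\cG$-measurable $(1/8)$-net of the curve with at most $8n+1$ points. If $C_1$ is large, then \eqref{eq:cols} and a union bound give $|\bm Z_k^\top v|/\sqrt n\le1/2$ w.h.p., for all $k\in S^c$ and all $v$ in the net. Since $\max_k\norm{\bm Z_k}\le2\sqrt n$ w.h.p., the bound $3/4$ holds on the whole curve. The restricted solution therefore satisfies the KKT conditions of the full Lasso, which proves the claim.

\paragraph{The Lasso for $t\in[t_0,t_1]$.}
Let $H=\bm Z_{S^c}^\top\bm P\bm Z_{S^c}/n$ and $m=\lceil6xs\rceil$. For $J\subset S^c$, the matrix $H_{JJ}$ is a Schur complement in $\hS_{S\cup J,S\cup J}$, so its eigenvalues lie between the extreme eigenvalues of the latter. Apply \eqref{eq:bern} with a union bound over $|J|\le2m$, and recall that $s\ell/n\asymp1/\ell$. W.h.p., all these eigenvalues are within $\delta=C/\sqrt\ell$ of one. In particular,
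\begin{equation}\label{eq:rip}
\norm{(I-H)v}_{(m)}\le\delta\norm v\quad\text{whenever $v$ has at most $m$ nonzero entries.}
\end{equation}

Let $d(t)$ minimize
\[
\Psi_t(d)=\tfrac12d^\top Hd-U(t)^\top d+t\norm d_1
\]
over the vectors with at most $m$ nonzero entries. Let $J(t)$ be its support, and put $\rho(t)=(I-H)d(t)$. For $k\in J(t)$, stationarity gives $|d_k(t)|=|U_k(t)+\rho_k(t)|-t>0$. By \eqref{eq:mono}, \eqref{eq:rip} and $\delta\le1/2$,
\[
\norm{d(t)}^2\le4\sum_k\big(e_k-(t-t_0)/2\big)_+^2 .
\]
Each $k\in J(t)$ satisfies $|U_k(t)|-t>-1/t_0$ or $|\rho_k(t)|>1/t_0$. Therefore
\begin{equation}\label{eq:supp}
|J(t)|\le\#\Big\{k:e_k>\frac{t-t_0}2-\frac1{t_0}\Big\}+4\delta^2t_0^2\sum_k\Big(e_k-\frac{t-t_0}2\Big)_+^2 .
\end{equation}
The right side is nonincreasing in $t$, and $\delta t_0=O(1)$. By \eqref{eq:exceed} and \eqref{eq:over}, its value at $t_0$ is at most $(2ex+o_P(1))s$, which is less than $m$ w.h.p. So the sparsity constraint does not prevent us from varying any single coordinate of $d(t)$. It follows that $d(t)$ satisfies all KKT conditions for the unconstrained minimization of $\Psi_t$.

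Now define $b\in\R^{2p}$ by
\[
b_{S^c}=d(t)/\sqrt n,\qquad b_S=\widetilde\beta_S(t)-\hS_{SS}^{-1}\hS_{SS^c}\,d(t)/\sqrt n .
\]
Uniformly over $t\in[t_0,t_1]$, we have $\norm{b-\beta}=O_P(t_1\sqrt{s/n})=o_P(1)$. Since $|\beta_j|=1$ on $S$, this gives $\sgn(b_S)=\varsigma$. The residual of $b$ is $R(t)-\bm P\bm Z_{S^c}d(t)/\sqrt n$. Its inner products with the columns of $\bm Z/\sqrt n$ equal $t\varsigma$ on $S$ and $U(t)-Hd(t)$ on $S^c$. Hence $b=\hb(t/\sqrt n)$. In particular, an index $k\in S^c$ is active at $t$ exactly when $|U_k(t)+\rho_k(t)|>t$.

\paragraph{Uniform control of $\rho(t)$.}
The path $d(t)$ is continuous and piecewise linear, and $d(t_1)=0$. On each linear piece, $H_{JJ}d_J(t)=U_J(t)-t\sgn(d_J)$ with $J=J(t)$. Therefore $\norm{d'(t)}\le2\sqrt{|J(t)|}$ for large $n$. For fixed $\eps>0$, \eqref{eq:over} and \eqref{eq:supp} give $\sup_{t\in[t_0+\eps,t_1]}|J(t)|=o_P(s/\ell)$. So
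\[
\int_{t_0}^{t_1}\norm{d'(t)}\,dt\le2\eps\sqrt m+o_P(\sqrt s).
\]
As $\eps$ is arbitrary, the integral is $o_P(\sqrt s)$. Let $\rho_k^*=\sup_{t\in[t_0,t_1]}|\rho_k(t)|$, which is at most $\int_{t_0}^{t_1}|\rho_k'(t)|dt$. Minkowski's inequality and \eqref{eq:rip} give
\[
\norm{\rho^*}_{(m)}\le\delta\int_{t_0}^{t_1}\norm{d'(t)}\,dt=o_P\big(\sqrt{s/\ell}\big).
\]
Thus, for each fixed $y\in(0,1)$, all but $o_P(s)$ indices $k\in S^c$ have $\rho_k^*<y/t_0$.

\paragraph{Conclusion.}
Consider such an index $k$. If $e_k>y/t_0$, then $k$ is active at $t_0$. If $e_k\le-y/t_0$, then \eqref{eq:mono} gives $|U_k(t)+\rho_k(t)|<t$ on $[t_0,t_1]$. In that case $k$ is inactive at every $t\ge t_0$, and by continuity also just below $t_0$, so $\Lambda_k<t_0$.

Let $y\downarrow0$ in \eqref{eq:exceed}. The number of $k\in\Hn$ that are active at $t_0$, and the number with $\Lambda_k\ge t_0$, are both $(x+o_P(1))s$. The corresponding numbers of knockoffs are both $(xe^{-\vartheta}+o_P(1))s$. Only $o_P(s)$ null pairs have $\Lambda_j\wedge\Lambda_{\jb}\ge t_0$.

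(a) Every $j\in S$ is active at $t_1$, so $\Lambda_j>t_1\ge\Lambda_{\jb}$ and $W_j^{\mathrm{ent}}>t_0$. Hence
\[
\#\{j:W_j^{\mathrm{ent}}\ge t_0\}=(1+x+o_P(1))s,\qquad
\#\{j:W_j^{\mathrm{ent}}\le-t_0\}\le(xe^{-\vartheta}+o_P(1))s .
\]
Since $xe^{-\vartheta}<q(1+x)$, the value $t_0$ is admissible w.h.p. So $\FDP\ge x/(1+x)-o_P(1)$. The ratio $x/(1+x)$ can be taken arbitrarily close to $q_\theta$.

(b) Choose $x$ with $x/(1+x)=q'$, and let $\lambda=t_0/\sqrt n$. As $\norm{\hb(\lambda)-\beta}=o_P(1)$, every signal has $W_j^{\mathrm{cd}}>0$ w.h.p. There are $(x+o_P(1))s$ positive null statistics, and at most $(xe^{-\vartheta}+o_P(1))s$ negative ones. So the smallest nonzero $|W_j^{\mathrm{cd}}|$ is admissible w.h.p. All positive statistics are then selected, and $\FDP\to x/(1+x)=q'$ in probability. \qed

\end{document}
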